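# Lower Bounds for Linearized Proximal Algorithms on the Nonnegative Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Li, Wang, Yang and Zhu treat the nonnegative inverse eigenvalue problem as a convex inclusion and solve it by linearized proximal algorithms, which converge superlinearly near quasi-regular solutions. We show how much can be lost without that assumption. For every large odd $n$, we construct an ordered list of $n$ distinct eigenvalues for which the inclusion is solvable, but at every solution any Hölder error bound has exponent at most $2^{-n^{1-o(1)}}$. For this list and all sufficiently small $\delta$, the globalized algorithm needs at least $\delta^{-2^{n^{1-o(1)}}}$ iterations to come within $\delta$ of the solution set. This holds on an open set of initial points that depends on $\delta$ and shrinks to any prescribed solution. The bound applies to all parameter choices, and to any method for this inclusion whose steps increase neither the linearized nor the true residual.

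**Keywords** Linearized proximal algorithm · Convex inclusion problem · Weak sharp minima · Nonnegative inverse eigenvalue problem · Lower bound

**Mathematics Subject Classification (2010)** Primary, 65K05, 65F18 · Secondary, 90C26, 15A29

## 1 Introduction

The nonnegative inverse eigenvalue problem (NIEP) asks for an entrywise nonnegative $n\times n$ matrix with a given list of eigenvalues. Such a matrix is called a *realization* of the list. We study the NIEP in the form of the convex inclusion

$$F(U,V):=\big(U(\Lambda+V)U^\top,\ UU^\top-\mathbb I\big)\in Q:=\mathbb R_+^{n\times n}\times\{0\},\qquad (U,V)\in\mathbb R^{n\times n}\times\mathcal V. \tag{1.1}$$

Here $\Lambda$ is block diagonal. It has a block $\lambda^{[2]}:=\begin{bmatrix}a&b\\-b&a\end{bmatrix}$ for each nonreal pair $\lambda=a+b\sqrt{-1}$, $\bar\lambda$, followed by the real eigenvalues. The space $\mathcal V$ consists of the strictly block upper triangular matrices. Formulation (1.1) is due to Hu, Li, Wang, Yang and Zhu [5], who adapted it from Zhao, Bai and Jin [14].

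Convex inclusions can be solved by the Gauss–Newton method, whose quadratic convergence was proved by Burke and Ferris [4] under a regularity condition and by Li and Ng [9] under the weaker quasi-regularity condition. Linearized proximal algorithms were analyzed in [6] with constant stepsizes and in [5] with adaptive ones. With suitable parameters, the algorithms ALP and GALP of [5] converge quadratically near a quasi-regular solution. By [5, Remark 4(a)], the local result survives if quasi-regularity is replaced by weak sharp minima, of a sufficiently low order, for the composite objective.

In the experiments of [5, section 4.1], GALP succeeds on spectra of sparse matrices for which the method of [14] does not, and this is attributed to its weaker assumptions. One may therefore hope that the structure of (1.1) guarantees a reasonable rate, or at least a reasonable order of sharpness, near some solution of every solvable instance.

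We show that it does not. For every large odd $n$, we construct an ordered list of distinct eigenvalues, arbitrarily close to the $n$th roots of unity, with the following properties.

- Inclusion (1.1) has a solution whose matrix has at most $2n$ nonzero entries.
- At every solution, the order of weak sharp minima is at least $2^{n^{1-o(1)}}$. For comparison, order $2^{O(n^2)}$ suffices for the residual of every solvable instance.
- In every neighborhood of every solution, and for all sufficiently small $\delta$, there are initial points from which GALP needs at least $\delta^{-2^{n^{1-o(1)}}}$ iterations to come within $\delta$ of the solution set.

Exponentially small error bound exponents, produced by repeated squaring, are well known for general polynomial systems and linear matrix inequalities [8,10,12]. In those examples the constraints are designed freely. In (1.1), only the $n$ eigenvalues can be chosen, and they have to control all $n^2$ entries of every realization. The closest hardness result for the NIEP that we know is the NP-hardness theorem of Borobia and Canogar [3]. It uses a repeated Perron root to force a partition of the list, and does not concern local convergence.

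Several of our tools are borrowed. Realizations by Hessenberg matrices with prescribed cycle weights were used by Torre-Mayo et al. [13]. Lemma 2 extends a two-chord argument of Kirkland and Šmigoc [7, Lemma 5.1]. The use of digits and strict convexity in Lemma 1 goes back to Behrend [1].

Section 2 states the results and section 3 proves them. A proposition on diagonal scaling, which transfers the construction from matrices to (1.1), is proved in the appendix.

## 2 Algorithms and their lower bounds

### 2.1 Notation

Distances $\mathrm d(\cdot,\cdot)$ are taken in the Frobenius norm $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. For $x=(U,V)$, put

$$A(x):=U(\Lambda+V)U^\top,\qquad \operatorname{res}(x):=\mathrm d(F(x),Q),\qquad X^*:=F^{-1}(Q).$$

For $p\ge1$, the objective in [5, Remark 5] is $f:=\frac1p\operatorname{res}^p$. A point $\bar x\in X^*$ is a *local weak sharp minimizer of order $r$* for $f$ if $\mathrm d^r(x,X^*)=O(f(x))$ near $\bar x$. It is *quasi-regular* if, for all $x$ near $\bar x$, the inclusion $F(x)+F'(x)d\in Q$ has a solution $d$ of norm $O(\operatorname{res}(x))$.

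The coefficient of $t^k$ in a polynomial $y$ is written $y_k$. Inequalities and $O(\cdot)$ estimates between polynomials in $t$ are coefficientwise. Unless called absolute, constants may depend on $n$, the list and the reference solution.

### 2.2 Algorithms

Algorithm ALP of [5] takes the step $x_{k+1}=x_k+d_k$, where $d_k$ approximately minimizes

$$f_k(d):=\tfrac1p\mathrm d^p(F(x_k)+F'(x_k)d,Q)+u_k\|d\|^2,\qquad u_k:=\min\{\sigma,\theta f(x_k)^\alpha\}.$$

Its Steps 3 and 4 ensure that $f_k(d_k)<f(x_k)$. Algorithm GALP takes $x_{k+1}=x_k+t_kd_k$, where $t_k\in(0,1]$ is found by Armijo backtracking on $f$. By convexity, both algorithms satisfy

$$\mathrm d\big(F(x_k)+F'(x_k)(x_{k+1}-x_k),Q\big)\le\operatorname{res}(x_k)\quad\text{for each }k, \tag{2.1}$$

and GALP also satisfies

$$\operatorname{res}(x_k)\le\operatorname{res}(x_0)\quad\text{for each }k. \tag{2.2}$$

We use only these two properties. They also hold for the usual monotone line-search and trust-region versions of the Gauss–Newton and Levenberg–Marquardt methods for (1.1).

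### 2.3 Lower bound results

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $n$ be odd and sufficiently large, and put*

$$N:=\big\lceil n\exp(-C_0\sqrt{\log n})\big\rceil,\qquad M:=2^N.$$

*Then there are ordered lists of $n$ distinct eigenvalues, arbitrarily close to the $n$th roots of unity, for which the following assertions hold.*

(i) *There is $x\in X^*$ such that $A(x)$ has at most $2n$ nonzero entries.*

(ii) *Every realization is the limit, as $\tau\downarrow0$, of nonnegative matrices whose eigenvalues are within $O(\tau^M)$ of the list and whose distance from the set of realizations is at least a positive constant times $\tau$.*

(iii) *For every $\bar x\in X^*$, there are $C>0$ and points $x(\tau)\to\bar x$ such that, for all small $\tau>0$,*

$$\operatorname{res}(x(\tau))\le C\tau^M\quad\text{and}\quad\mathrm d(x(\tau),X^*)\ge\tau/C.$$

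Assertion (ii) shows that the degeneracy belongs to the NIEP itself, whatever its formulation. Quasi-regularity implies weak sharp minima of order $p$ for $f$ by [5, Remark 4(b)], so (iii) gives the following corollary.

**Corollary 1** *For the lists of Theorem 1, no point of $X^*$ is a local weak sharp minimizer of order less than $pM$ for $f$, and no point of $X^*$ is quasi-regular.*

A poor error bound alone does not make a Newton-type method sublinear: Newton's method converges linearly on $x^M=0$. The next theorem therefore needs an additional argument.

**Theorem 2** *Take a list constructed for Theorem 1, let $\bar x\in X^*$, and put $\nu:=M/(25n)$. For all sufficiently small $\delta>0$ there is a nonempty open set $\Omega_\delta$, with $\sup_{x\in\Omega_\delta}\|x-\bar x\|\to0$ as $\delta\to0$, such that the following holds. If $x_0\in\Omega_\delta$, the points $x_0,\dots,x_K$ satisfy (2.1), and $\mathrm d(x_K,X^*)\le\delta$, then*

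$$\operatorname{res}(x_0)^{1/2}<\tfrac12\delta^{\nu+1}\quad\text{and}\quad\sum_{k=0}^K\operatorname{res}(x_k)^{1/2}\ge\delta. \tag{2.3}$$

*If (2.2) also holds, then $K\ge\delta^{-\nu}$. In particular, this is true for Algorithm GALP with any $p\ge1$ and any parameters.*

**Remark 1** (a) By [10], a system of $s$ polynomial equations and inequalities of degree at most $d$ in $r$ variables has a local error bound with exponent $1/((d+1)(3d)^{r+s-1})$. For (1.1), this exponent is $2^{-O(n^2)}$. Thus the worst order of sharpness of the residual, for odd $n$, lies between $2^{n^{1-o(1)}}$ and $2^{O(n^2)}$. We do not close this gap.

(b) Theorem 2 is a worst-case bound over initial points near $\bar x$. It does not describe the asymptotic rate of one fixed trajectory. For ALP, which need not satisfy (2.2), it says that reaching accuracy $\delta$ in $K$ steps requires the residual to reach at least $(\delta/(K+1))^2$ on the way.

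## 3 Proofs of lower bound theorems

### 3.1 Basic facts

The digraph of a nonnegative matrix $A$ has an edge $i\to j$ of weight $A_{ij}$ whenever $A_{ij}>0$. The weight $w$ of a walk is the product of its edge weights. Both facts below are standard; see [7, Theorem 2.2] for the determinant expansion and [2] for Fact 4.

**Fact 3** *One has $\det(\mathbb I-tA)=\sum_{\mathcal F}\prod_{C\in\mathcal F}(-w(C)t^{|C|})$, where $\mathcal F$ runs over the families of vertex-disjoint cycles. Moreover, $-\log\det(\mathbb I-tA)=\sum_{k\ge1}\operatorname{tr}(A^k)t^k/k$, and $\operatorname{tr}(A^k)$ is the total weight of the closed walks of length $k$.*

**Fact 4** *If $A\ge0$ is irreducible, $E\ge0$ and $E\ne0$, then $A+E$ has a larger spectral radius than $A$.*

### 3.2 Construction of the spectrum

For each *level* $r=1,\dots,N$, introduce variables of seven *types*, namely $\xi_r,\xi_r',\xi_r'',\sigma_{r3},\dots,\sigma_{r6}$. With $\xi_{N+1}:=0$, consider the inequalities

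$$
\begin{aligned}
&\text{(Q1)}\quad \xi_r^2-\xi_r''\le0, &&\text{(Q2)}\quad \xi_r\xi_r'+\xi_r''\le0,\\
&\text{(Q3)}\quad \sigma_{r3}^2+\xi_r+\xi_r'\le0, &&\text{(Q4)}\quad \sigma_{r4}^2-\xi_r-\xi_r'\le0,\\
&\text{(Q5)}\quad \sigma_{r5}^2+\xi_r''-\xi_{r+1}\le0,\qquad &&\text{(Q6)}\quad \sigma_{r6}^2-\xi_r''+\xi_{r+1}\le0.
\end{aligned}
$$

They force $\sigma_{rj}=0$, $\xi_r'=-\xi_r$ and $\xi_{r+1}=\xi_r''=\xi_r^2$. Hence their only solution is zero.

Collect the variables in $\zeta\in\mathbb R^{7N}$. Each of the $6N$ inequalities, indexed by $\gamma$, has the form

$$q_\gamma(\zeta):=\zeta_i\zeta_j+\sum_{l\in E_\gamma}\epsilon_{\gamma l}\zeta_l\le0,\qquad\epsilon_{\gamma l}=\pm1,$$

where $i,j$ depend on $\gamma$. No $l\in E_\gamma$ has the type of $i$ or $j$.

**Lemma 1** *For $N\ge2$, there are an integer $b\le N\exp(C_1\sqrt{\log N})$, with $C_1$ absolute, and distinct integers $a_1,\dots,a_{7N}\in[0,b]$ such that the numbers $k_\gamma:=a_i+a_j$ satisfy:*

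(a) *$a_{i'}+a_{j'}=k_\gamma$ implies $\{i',j'\}=\{i,j\}$;*

(b) *if $l\in E_\gamma$ and $k_\gamma+a_{l'}=k_{\gamma'}+a_l$, then $\gamma'=\gamma$ and $l'=l$.*

*Proof.* Put $d:=\lceil\sqrt{\log N}\rceil$ and $H:=\lceil N^{1/d}\rceil$. The grid $\{0,\dots,H-1\}^d$ has a Hamiltonian path, so it contains distinct points $v_1,\dots,v_N$ with $\|v_{r+1}-v_r\|=1$. Let $\hat v_r:=(v_r,\|v_r\|^2)$. Identify the types with the unit vectors of $\mathbb Z^7$. To the variable of type $e$ and level $r$, assign $(e,\hat v_r)$ for the three $\xi$-types and $(e,2\hat v_r)$ for the four $\sigma$-types. We first check (a) and (b) for these vectors.

In (a), the two pairs have the same types. If $r$ is the level of $\gamma$ and $r',r''$ are those of $i',j'$, then $\hat v_{r'}+\hat v_{r''}=2\hat v_r$. Strict convexity of $\|\cdot\|^2$ gives $r'=r''=r$.

In (b), the type of $l$ does not occur in $k_\gamma$, so it is the type of $l'$. Hence $\gamma$ and $\gamma'$ belong to the same family among (Q1)–(Q6). Let $r,r',s,s'$ be the levels of $\gamma,\gamma',l,l'$. Then

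$$\rho(\hat v_{r'}-\hat v_r)=\hat v_{s'}-\hat v_s,$$

where either $\rho=2$ and $s=r$, or $\rho=4$ and $s\in\{r,r+1\}$. With $v:=v_{r'}-v_r$, the first $d$ coordinates give $v_{s'}=v_s+\rho v$. The last coordinate then gives

$$(\rho-1)\|v\|^2=2\langle v_r-v_s,v\rangle.$$

In both cases $\|v\|\le2/3$, so $v=0$. This proves (b).

Now read the vectors as integers in mixed radix, with radices $4$ (seven times), $6H$ ($d$ times) and $6dH^2$. Sums of at most three vectors produce no carries, so (a) and (b) persist. Since $H\le2N^{1/d}$, the number $b:=4^7(6H)^d\,6dH^2$ satisfies the stated bound. □

Fix $C_0>C_1$, so that $n\ge800b$ for large $n$. We use three kinds of *positions*:

- the variable positions $a_i$;
- the constant positions $a_{\gamma l}:=k_\gamma-a_l\in[-b,2b]$, for $l\in E_\gamma$;
- two further constant positions $a_+:=10b$ and $a_-:=30b$.

By Lemma 1, the positions are distinct, and so are the $k_\gamma$. A sum of two positions that involves $a_+$ or $a_-$ has no other representation as such a sum. Replace each position $a$ by $4(a+a_0)$, choosing the integer $a_0$ so that the resulting set $S$ satisfies

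$$S\subseteq4\mathbb Z\cap(n/3,n/2).$$

This preserves all coincidences between sums of two positions. We keep the same notation, so $k_\gamma=a_i+a_j=a_{\gamma l}+a_l$.

Let $\kappa>0$; it will be chosen small. Put $\theta_\gamma:=1$ if $i=j$ and $\theta_\gamma:=2$ otherwise, and define

$$\bar y:=\kappa\Big(t^{a_+}-t^{a_-}+\sum_\gamma\sum_{l\in E_\gamma}\tfrac12\theta_\gamma\epsilon_{\gamma l}\,t^{a_{\gamma l}}\Big),\qquad y[\zeta]:=\bar y+\kappa\sum_i\zeta_it^{a_i}.$$

Let $c$ be the polynomial supported on $S$ with $c_a=\kappa$ at variable positions and $c_a=|\bar y_a|$ at constant positions.

Call $a_++a$ with $\bar y_a<0$, and $a_-+a$ with $\bar y_a>0$, the *pinning sums*. Define $\beta$, supported on $S+S$, by $\beta_k:=(\bar y^2)_k$ if $k$ is a pinning sum or some $k_\gamma$, and by $\beta_k:=(c^2)_k$ otherwise. These polynomials have two properties.

**(E1)** If $\|\zeta\|_\infty\le1$, then $-c\le y[\zeta]\le c$,

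$$(\beta-y[\zeta]^2)_{k_\gamma}=-\kappa^2\theta_\gamma q_\gamma(\zeta)\quad\text{for each }\gamma,$$

and all other coefficients of $\beta-y[\zeta]^2$ are nonnegative.

Indeed, Lemma 1 identifies all terms of $(y[\zeta]^2-\bar y^2)_{k_\gamma}$, which gives the identity. The coefficients at pinning sums vanish, and elsewhere we use $y[\zeta]^2\le c^2$.

**(E2)** If $y$ is supported on $S$, $|y_a|\le c_a+O(\varepsilon)$ and $y^2\le\beta+O(\varepsilon)$, with $\varepsilon\ge0$ small, then $\pm y=y[\zeta]+O(\varepsilon)$ for some sign and some $\zeta$ with $\|\zeta\|_\infty\le1$.

Indeed, a pinning sum $a+a'$ gives $y_ay_{a'}\le-c_ac_{a'}+O(\varepsilon)$. So the two factors have opposite signs, and their moduli are $c_a+O(\varepsilon)$ and $c_{a'}+O(\varepsilon)$. Choose the sign that makes the coefficient at $a_+$ positive. This determines the coefficient at $a_-$, and then those at all constant positions, up to $O(\varepsilon)$.

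The prescribed eigenvalues are the roots of $\lambda^ng(1/\lambda)$, where

$$g(t):=(1-c(t))^2-\beta(t)-t^n. \tag{3.1}$$

Thus the realizations are the matrices $A\ge0$ with $\det(\mathbb I-tA)=g$.

### 3.3 Structure of the realizations

Put $T:=S\cup(S+S)$. The polynomial $1-g$ is supported on $T\cup\{n\}$, and any three elements of $S$ have sum greater than $n$. Hence

$$(-\log g)_k=0\quad\text{for }k<n,\ k\notin T,\qquad(-\log g)_n=1. \tag{3.2}$$

For $\Gamma\ge1$ and $\eta\ge0$, call $A\ge0$ a *$(\Gamma,\eta)$-realization* if

- its entries are at most $\Gamma$;
- it has a Hamiltonian cycle with all edge weights at least $1/\Gamma$;
- all coefficients of $\det(\mathbb I-tA)-g$ have modulus at most $\eta$.

By (3.2) and Fact 3, a realization has a closed walk of odd length $n$, and hence an odd cycle. Since $T\subseteq4\mathbb Z$, that cycle has length $n$. So every realization is irreducible and is a $(\Gamma,0)$-realization for some $\Gamma$.

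Call $B\ge0$ an *interval matrix* if $B_{i,i+1}>0$ for all $i<n$ and every other nonzero entry $B_{ji}$ satisfies $j-i+1\in T\cup\{n\}$.

**Lemma 2** *For fixed $\Gamma$ and small $\eta\ge0$, every $(\Gamma,\eta)$-realization is, after a permutation similarity, within $O(\eta^{1/6})$ of an interval matrix.*

*Proof.* Let $\mathcal H$ be the given Hamiltonian cycle of $A$. Obtain $B$ by replacing all entries of size at most $\eta^{1/6}$ by zero. For small $\eta$, this keeps $\mathcal H$. Call the other edges of $B$ *chords*.

By (3.2) and Fact 3, a closed walk of length $k<n$ with $k\notin T$ has weight $O(\eta)$. A closed walk in $B$ of length less than $n$ that uses at most five chords has positive weight at least $\Gamma^{-n}\eta^{5/6}$. Therefore, for small $\eta$,

$$\text{every such walk has its length in }T. \tag{3.3}$$

The *span* of a chord $j\to i$ is the path from $i$ to $j$ along $\mathcal H$. Its number of vertices belongs to $T$ by (3.3). If some edge of $\mathcal H$ lies in no span, number the vertices along $\mathcal H$ so that this edge is $n\to1$. Then $B$ is an interval matrix.

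Otherwise, take an inclusion-minimal family of spans $I_1,\dots,I_s$ covering the edges of $\mathcal H$. No vertex lies in three of them, since the ones extending farthest forward and backward from it would cover the third. Hence $\sum_r|I_r|\le2n$, and so $s\le5$.

Lift the spans periodically to intervals $[i_r,j_r]\subset\mathbb Z$, with $i_{r+s}=i_r+n$. No interval contains another, so we may index them with both $i_r$ and $j_r$ increasing. The covering property gives $i_{r+1}\le j_r$. From $j_{r+1}$, take the chord to $i_{r+1}$ and follow $\mathcal H$ to $j_r$. Doing this for $r=s,\dots,1$ gives a closed walk with $s$ chords and length

$$\sum_{r=1}^s(1+j_r-i_{r+1})=\sum_{r=1}^s|I_r|-n\le n.$$

This length is congruent to $-n$ modulo $4$. As $n$ is odd, it neither equals $n$ nor belongs to $T$, which contradicts (3.3). □

The cycles of an interval matrix $B$ are of the form $i\to i+1\to\dots\to j\to i$, and we identify them with the intervals $[i,j]$. A positive diagonal similarity makes all superdiagonal entries equal to $1$. In this *normalized* form, $B_{ji}=w([i,j])$, so the weights of the allowed intervals can be prescribed freely.

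Call $[i,j]$, with size in $S$, *left* if $i+j\le n$ and *right* otherwise. All cycles have more than $n/3$ vertices, so no three are disjoint, and a cycle with more than $2n/3$ vertices meets all others. If $[i,j]$ precedes a disjoint cycle $[i',j']$, then

$$i+j<(n/3+1)+2n/3<i'+j'.$$

Thus every disjoint pair consists of a left interval followed by a right one.

Let $L$, $R$ and $W$ be the sums of $w(I)t^{|I|}$ over the left intervals, the right intervals, and the intervals with size in $S+S$, respectively. Let $J$ be the sum of $w(I)w(I')t^{|I|+|I'|}$ over intersecting pairs with $I$ left and $I'$ right. All four have nonnegative coefficients, and Fact 3 gives

$$\det(\mathbb I-tB)=1-L-R+LR-J-W-w([1,n])t^n. \tag{3.4}$$

With $y:=(L-R)/2$, it follows that $B$ is a realization if and only if

$$L=c+y,\qquad R=c-y,\qquad J+W=\beta-y^2,\qquad w([1,n])=1. \tag{3.5}$$

Next we recover $\xi_r$ by a polynomial in the matrix entries. Let $\gamma$ be inequality (Q3) at level $r$, and let $l$ be the index of $\xi_r$. For any real matrix $A$, let $\Pi_r(A)$ be the sum of $w(C)w(C')$ over vertex-disjoint cycles $C,C'$ of the complete digraph with $|C|=a_l$ and $|C'|=a_{\gamma l}$. Put

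$$\phi_r(A):=1-\kappa^{-2}\Pi_r(A),\qquad\phi_{N+1}:=0.$$

Each $\phi_r$ has degree less than $n$ and is invariant under permutation and diagonal similarities. For an interval matrix, writing $a:=a_l$ and $a':=a_{\gamma l}$, we have

$$0\le L_aR_{a'}+R_aL_{a'}-\Pi_r\le J_{k_\gamma}. \tag{3.6}$$

If $L=c\pm y[\zeta]$ and $R=c\mp y[\zeta]$, then

$$L_aR_{a'}+R_aL_{a'}=2c_ac_{a'}-2y[\zeta]_a\,y[\zeta]_{a'}=\kappa^2(1-\xi_r). \tag{3.7}$$

**Lemma 3** (i) *For fixed $\Gamma$ and small $\eta\ge0$, every $(\Gamma,\eta)$-realization $A$ satisfies*

$$\phi_{r+1}(A)=\phi_r(A)^2+O(\eta^{1/6})\quad\text{for }r=1,\dots,N.$$

(ii) *All $\phi_r$ vanish on every realization. A realization that is an interval matrix has $y=\pm\bar y$, and has $J_{k_\gamma}=0$ for all $\gamma$ in (Q3).*

*Proof.* Put $\varepsilon:=\eta^{1/6}$ and take $B$ from Lemma 2. By (3.4), the relations (3.5) hold for $B$ up to $O(\varepsilon)$. Since $L,R,J,W\ge0$, property (E2) gives $\pm y=y[\zeta]+O(\varepsilon)$. By (E1),

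$$0\le J_{k_\gamma}+W_{k_\gamma}=-\kappa^2\theta_\gamma q_\gamma(\zeta)+O(\varepsilon). \tag{3.8}$$

Thus (Q1)–(Q6) hold up to $O(\varepsilon)$. It follows that $\xi_r'=-\xi_r+O(\varepsilon)$, then that $\xi_r''=\xi_r^2+O(\varepsilon)$, and finally that $\xi_{r+1}=\xi_r^2+O(\varepsilon)$.

The left-hand sides of (Q3) and (Q4) have a nonnegative sum. Adding their two instances of (3.8) therefore gives $J_{k_\gamma}=O(\varepsilon)$ for (Q3). By (3.6) and (3.7), $\phi_r(A)=\xi_r+O(\varepsilon)$, which proves (i). If $\eta=0$, all errors vanish and $\zeta=0$, which proves (ii). □

**Lemma 4** *Let $B_0$ be a normalized interval matrix that is a realization. There are normalized interval matrices $B_\tau\to B_0$, as $\tau\downarrow0$, with*

$$\det(\mathbb I-tB_\tau)=g+O(\tau^M)\quad\text{and}\quad\phi_1(B_\tau)=\tau.$$

*Proof.* Let $L,R,J,W$ belong to $B_0$, so that $L=c\pm\bar y$ and $R=c\mp\bar y$. Define $\zeta(\tau)$ by

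$$\xi_r=\tau^{2^{r-1}},\qquad\xi_r'=-\xi_r,\qquad\xi_r''=\xi_r^2,\qquad\sigma_{rj}=0.$$

Every $q_\gamma(\zeta(\tau))$ is $0$ or $\pm\tau^M$. We change the interval weights in three steps.

First, move the fraction $\tau^{1/3}$ of the weight of each left interval of size $a$ to $[1,a]$. Move the same fraction of each right interval of size $a$ to $[n-a+1,n]$. Disjoint pairs stay disjoint, and a moved left portion is disjoint from every moved right portion. Hence $L$ and $R$ are unchanged, while the new $J$ is at most $(1-\tau^{2/3})J$.

Second, rescale the weights so that $L$ and $R$ become $c\pm y[\zeta(\tau)]$ and $c\mp y[\zeta(\tau)]$. Only variable positions are affected, and the factors lie in $[1-\tau,1+\tau]$. The resulting polynomial $J^\tau$ satisfies

$$J^\tau\to J,\qquad0\le J^\tau\le(1-\tau^{2/3})(1+\tau)^2J.$$

Put $\widetilde W:=\beta-y[\zeta(\tau)]^2-J^\tau$, so that $\widetilde W\to W$. If $J_k>0$, then

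$$\widetilde W_k\ge W_k+\tau^{2/3}J_k-O(\tau)>0$$

for small $\tau$. If $J_k=0$, then $J_k^\tau=0$, and (E1) gives $\widetilde W_k\ge-O(\tau^M)$.

Third, for each $k\in S+S$, change the total weight of the intervals of size $k$ to $\max\{\widetilde W_k,0\}$. Do this by rescaling if $W_k>0$, and by using $[1,k]$ otherwise.

The resulting matrix $B_\tau$ tends to $B_0$, and (3.4) gives the determinant estimate. By Lemma 3(ii), $J^\tau_{k_\gamma}=0$ for (Q3). Hence (3.6) and (3.7) give $\phi_1(B_\tau)=\tau$. □

### 3.4 Proofs for main theorems

The $2\times2$ blocks in a real Schur form need not have the form $\lambda^{[2]}$, so a realization does not automatically give a solution of (1.1). We resolve this by diagonal scaling.

Write $n=2m+1$ and $\omega:=e^{2\pi\sqrt{-1}/n}$. Let $P$ be the permutation matrix of the cycle $1\to2\to\dots\to n\to1$. If a real matrix $A$ has eigenvalues $\lambda_j$ close to $\omega^j$ for $|j|\le m$, put

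$$\Lambda(A):=\operatorname{blkdiag}(\lambda_m^{[2]},\dots,\lambda_1^{[2]},\lambda_0). \tag{3.9}$$

Call $A$ *representable* if $A=U(\Lambda(A)+V)U^\top$ with $U$ orthogonal and $V\in\mathcal V$. By Proposition A in the appendix, for each $B$ in an open neighborhood $\mathcal N$ of $P$, there is exactly one positive diagonal matrix $D(B)$ with $\operatorname{tr}D(B)^2=1$ such that $D(B)^{-1}BD(B)$ is representable. It depends continuously on $B$.

*Proof of Theorem 1.* Consider a normalized interval matrix that is a realization. By (3.5), it has $w([1,n])=1$, and all its other interval weights tend to zero uniformly as $\kappa\to0$. Fix any $\kappa$ so small that all these matrices lie in $\mathcal N$, and order the list as in (3.9).

(i) For $a\in S$, give weight $c_a+\bar y_a$ to $[1,a]$ and weight $c_a-\bar y_a$ to $[n-a+1,n]$. For $k\in S+S$, give weight $(\beta-\bar y^2)_k$ to $[1,k]$. Give weight $1$ to $[1,n]$. These weights are nonnegative by (E1), and (3.5) holds with $J=0$.

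The resulting realization has at most $n+2|S|+|S+S|\le2n$ nonzero entries. It lies in $\mathcal N$, so its eigenvalues are distinct, and they tend to the roots of unity as $\kappa\to0$. Its representable scaling gives the required point of $X^*$.

(ii) By Lemma 2, every realization is obtained from a normalized interval matrix $B_0$ by permutation and positive diagonal similarities. Apply the same similarities to the matrices $B_\tau$ of Lemma 4. The prescribed eigenvalues are simple, so the eigenvalue errors are $O(\tau^M)$. The locally Lipschitz function $\phi_1$ equals $\tau$ on these matrices and vanishes on all realizations. This gives the distance bound.

(iii) Let $\bar x=(\bar U,\bar V)\in X^*$ and $\bar A:=A(\bar x)$. Multiplying $U$ on the left by a permutation matrix is an isometry that preserves the residual. So we may assume that $\bar A$ is an interval matrix, with normalized form $B_0\in\mathcal N$. By uniqueness of the scaling, $\bar A=D(B_0)^{-1}B_0D(B_0)$. Therefore

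$$A_\tau:=D(B_\tau)^{-1}B_\tau D(B_\tau)$$

is nonnegative and representable, and $A_\tau\to\bar A$.

The orthogonal subspaces carrying the diagonal Schur blocks depend continuously on the matrix, since the eigenvalues are simple. Project each block of columns of $\bar U$ onto the corresponding subspace for $A_\tau$, and orthonormalize. This gives orthogonal matrices $U(\tau)\to\bar U$. By representability, each $2\times2$ diagonal block of $U(\tau)^\top A_\tau U(\tau)$ is the corresponding block of $\Lambda(A_\tau)$ or its transpose. Continuity excludes the transpose for small $\tau$. Thus

$$A_\tau=U(\tau)\big(\Lambda(A_\tau)+V(\tau)\big)U(\tau)^\top,\qquad x(\tau):=(U(\tau),V(\tau))\to\bar x.$$

Since $\Lambda(A_\tau)=\Lambda+O(\tau^M)$, we obtain

$$A(x(\tau))=A_\tau+O(\tau^M),\qquad A_\tau\ge0,\qquad\phi_1(A_\tau)=\tau. \tag{3.10}$$

Hence $\operatorname{res}(x(\tau))=O(\tau^M)$. The polynomial $\phi_1(A(x))$ vanishes on $X^*$ and equals $\tau+O(\tau^M)$ at $x(\tau)$, which gives the distance bound. □

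Conditions (2.1) and (2.2) will restrict the motion of $U$, but we have no corresponding restriction on $V$. We must therefore show that no solution can be reached from $x(\tau)$ while keeping $U$ almost fixed. The obstruction is that repeated squaring has too high a degree to hold along a line of matrices.

**Lemma 5** *For all small $\tau>0$ and all $(U^*,V^*)\in X^*$, one has $\|U(\tau)-U^*\|_2\ge4\tau^{12n}$.*

*Proof.* Suppose that the inequality fails along a sequence $\tau\to0$, with solutions $(U^*,V^*)$ depending on $\tau$. Then $U^*\to\bar U$.

The matrices $V^*$ are bounded. Otherwise, along a subsequence, $\|V^*\|\to\infty$ and $V^*/\|V^*\|\to V_\infty\in\mathcal V\setminus\{0\}$. Then $E:=\bar UV_\infty\bar U^\top$ is nonnegative and nonzero. But $\bar A+E=\bar U(\Lambda+\bar V+V_\infty)\bar U^\top$ has the same spectrum as the irreducible matrix $\bar A$, contrary to Fact 4.

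For $s\in[0,1]$, put

$$Y(s):=(1-s)A(U^*,V^*)+sA_\tau\ge0.$$

Since $M\ge12n$, (3.10) shows that $Y(s)$ is within $O(\tau^{12n})$ of

$$U^*\big(\Lambda+(1-s)V^*+sV(\tau)\big)U^{*\top},$$

which has exactly the prescribed spectrum. For $s\ge1/2$, the entries of $Y(s)$ along a Hamiltonian cycle of $\bar A$ are bounded away from zero. So, for $s\in[1/2,1]$, the matrix $Y(s)$ is a $(\Gamma,O(\tau^{12n}))$-realization, with $\Gamma$ independent of $s$ and $\tau$.

The functions $p_r(s):=\phi_r(Y(s))$ are polynomials of degree less than $n$ with bounded coefficients. They satisfy $p_1(0)=0$ and $p_1(1)=\tau$. Choose $j$ with $n\le2^j<2n$; for large $n$, we have $j<N$. Applying Lemma 3(i) $j$ times gives

$$p_{j+1}(s)-p_1(s)^{2^j}=O(\tau^{2n})\quad\text{uniformly on }[1/2,1].$$

All norms on polynomials of bounded degree are equivalent, so every coefficient of this difference is $O(\tau^{2n})$.

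Now $p_1^{2^j}$ is divisible by $s^n$, whereas $p_{j+1}$ has degree less than $n$. The two polynomials have no monomial in common, so every coefficient of $p_1^{2^j}$ is $O(\tau^{2n})$. Setting $s=1$ gives $\tau^{2^j}=O(\tau^{2n})$, which is impossible because $2^j<2n$. □

*Proof of Theorem 2.* Put $\tau:=\delta^{1/(12n)}$ and

$$\Omega_\delta:=\big\{x:\ \|x-x(\tau)\|<\delta,\ \operatorname{res}(x)^{1/2}<\tfrac12\delta^{\nu+1}\big\}.$$

We have $\operatorname{res}(x(\tau))^{1/2}=O(\delta^{M/(24n)})$, and $M/(24n)>\nu+1$ for large $n$. So, for small $\delta$, this open set contains $x(\tau)$. It shrinks to $\bar x$ as $\delta\to0$.

Write $x_k=(U_k,V_k)$ and $Z_k:=U_{k+1}-U_k$. Then

$$Z_kZ_k^\top=(U_{k+1}U_{k+1}^\top-\mathbb I)-(U_kU_k^\top-\mathbb I+Z_kU_k^\top+U_kZ_k^\top).$$

The first bracket has norm at most $\operatorname{res}(x_{k+1})$. By (2.1), the second has norm at most $\operatorname{res}(x_k)$. Hence

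$$\|Z_k\|_2\le\operatorname{res}(x_k)^{1/2}+\operatorname{res}(x_{k+1})^{1/2}.$$

If $x_0\in\Omega_\delta$ and $\mathrm d(x_K,X^*)\le\delta$, Lemma 5 gives $\|U_K-U_0\|_2\ge2\delta$. Summing the last display proves (2.3). Under (2.2), it follows that $K+1\ge2\delta^{-\nu}$, and so $K\ge\delta^{-\nu}$. □

## Appendix

We use the following classical facts; see [11, section 1.5]. Let $\mu$ be a probability measure supported on exactly $n$ points of the unit circle, and put $\hat\mu(k):=\int z^k\,d\mu$. Its monic orthogonal polynomials $\Phi_0,\dots,\Phi_n$ satisfy the Szegő recursion

$$\Phi_k=z\Phi_{k-1}+\varrho_k\Phi_{k-1}^*,\qquad\Phi_k^*=\Phi_{k-1}^*+\bar\varrho_kz\Phi_{k-1}.$$

Here $\Phi_k^*(z):=z^k\overline{\Phi_k(1/\bar z)}$, $\varrho_k=\Phi_k(0)$ and $|\varrho_k|\le1$. The polynomial $\Phi_n$ vanishes on the support. Cramer's rule gives

$$|\varrho_k|=\frac{|\det(\hat\mu(a-b+1))_{a,b=1}^k|}{\det(\hat\mu(a-b))_{a,b=1}^k}. \tag{A.1}$$

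**Proposition A** *Let $n=2m+1$. There is an open neighborhood $\mathcal N$ of $P$, consisting of matrices with simple eigenvalues, with the following property. For each $B\in\mathcal N$, exactly one positive diagonal matrix $D$ with $\operatorname{tr}D^2=1$ makes $D^{-1}BD$ representable. This $D$ depends continuously on $B$.*

*Proof.* For $B$ near $P$ and $|j|\le m$, choose an eigenvector $\psi_j(B)$ of $B^\top$ for $\lambda_j$. Choose these smoothly in $B$, with $\psi_{-j}=\bar\psi_j$ and $\psi_j(P)=(\omega^{-jl})_{l=1}^n$. Write $D^2=\operatorname{diag}(\mu)$, and regard $\mu$ as the measure with mass $\mu_l$ at $\omega^{-l}$.

*Step 1: equations for $\mu$.* The matrix $(D^{-1}BD)^\top$ has eigenvectors $D\psi_j$. Let $\mathcal E_j$ be its real invariant subspace for $\lambda_{-j},\dots,\lambda_j$. In a real Schur decomposition of $D^{-1}BD$ ordered as in (3.9), the last $2j+1$ Schur vectors span $\mathcal E_j$.

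The transpose of the block for $\lambda_{\pm j}$ therefore represents the compression of $(D^{-1}BD)^\top$ to $\mathcal E_j\cap\mathcal E_{j-1}^\perp$. An eigenvector of this compression is the component $e_j$ of $D\psi_j$ orthogonal to $\mathcal E_{j-1}$. The block equals $\lambda_j^{[2]}$, up to the sign of a basis vector, exactly when $e_j^\top e_j=0$.

Put $Z_j(B):=[\psi_{1-j},\dots,\psi_j]$ and

$$G_j(B,\mu):=\det\big(Z_j(B)^\top\operatorname{diag}(\mu)Z_j(B)\big).$$

The first $2j-1$ columns of $DZ_j$ span the complexification of $\mathcal E_{j-1}$, on which the bilinear form $u^\top v$ is nondegenerate. So $G_j$ is a nonzero multiple of $e_j^\top e_j$. Hence representability is equivalent to $G_1=\dots=G_m=0$.

*Step 2: local solution.* We have

$$G_j(P,\mu)=\det(\hat\mu(a+b))_{a,b=1-j}^{j}.$$

At the uniform vector $\mu^0$, the last row and column of this matrix vanish, and the remaining block is a permutation matrix. Thus

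$$G_j(P,\mu)=\pm\hat\mu(2j)+O(\|\mu-\mu^0\|^2).$$

As $n$ is odd, the numbers $\pm2,\dots,\pm2m$ run over all nonzero residues modulo $n$. By Fourier inversion, the derivative of $(G_1,\dots,G_m)$ in $\mu$ is a real isomorphism from $\{v\in\mathbb R^n:\sum_lv_l=0\}$ onto $\mathbb C^m$. The implicit function theorem gives a continuous solution $\mu(B)$, which is unique in a fixed neighborhood of $\mu^0$.

*Step 3: no other solutions.* It suffices to show that, along any sequence with $B\to P$, $\mu>0$ and all $G_j(B,\mu)=0$, we have $\mu\to\mu^0$.

For a set $I$ of $2j$ rows, let $\Delta_I(B)$ be the corresponding minor of $Z_j(B)$, and put $\mu_I:=\prod_{l\in I}\mu_l$. Each $\Delta_I(P)$ is nonzero by the Vandermonde formula. By the Cauchy–Binet formula, $G_j(B,\mu)=\sum_I\mu_I\Delta_I(B)^2$. Reversing the order of the columns identifies $|G_j(P,\mu)|$ with the numerator in (A.1) for $k=2j$. Since $G_j(B,\mu)=0$, it follows that

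$$|\varrho_{2j}|=\frac{\big|\sum_I\mu_I\big(\Delta_I(P)^2-\Delta_I(B)^2\big)\big|}{\sum_I\mu_I|\Delta_I(P)|^2}\le\max_I\left|1-\frac{\Delta_I(B)^2}{\Delta_I(P)^2}\right|\longrightarrow0.$$

Take any subsequence along which all $\varrho_k$ converge. The limiting polynomials satisfy the Szegő recursion with $\varrho_k=0$ for even $k$, and $\Phi_n=z^n-1$.

Suppose that some limit $\varrho_k$ with $k<n$ is nonzero, and take the least such $k$. Then $k$ is odd, $\Phi_k=z^k+\varrho_k$ and $\Phi_k^*=1+\bar\varrho_kz^k$. For odd $l$ with $k\le l<n$,

$$\Phi_{l+2}=z^2\Phi_l+\varrho_{l+2}\Phi_l^*,\qquad\Phi_{l+2}^*=\Phi_l^*+\bar\varrho_{l+2}z^2\Phi_l.$$

By induction on odd $l\ge k$, neither $\Phi_l$ nor $\Phi_l^*$ has a term of odd degree below $k$, and the coefficient of $z^k$ in $\Phi_l^*$ remains $\bar\varrho_k$. This contradicts $\Phi_n^*=1-z^n$.

Hence $\Phi_k\to z^k$ for $1\le k<n$ along the original sequence. Since $\int\Phi_k\,d\mu=0$, we get $\hat\mu(k)\to0$ for these $k$, and so $\mu\to\mu^0$. □
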